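\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}\def\E{\mathbb E}\def\PP{\mathbb P}\def\QQ{\mathbb Q}
\def\T{{\mathsf T}}\def\X{\mathbf X}\def\Y{\mathbf Y}\def\Z{\mathbf Z}
\def\G{\mathcal G}\def\rmd{\mathrm d}\def\tv{\mathrm{tv}}
\def\KL{\mathrm{KL}}\def\tr{\mathrm{tr}}

\begin{document}
\title{\bf The Rayleigh quotient as an exact likelihood: calibrated Bayesian inference in sparse canonical correlation analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse canonical correlation analysis (CCA) involves two within-view covariance matrices that cannot be estimated when the dimension $p$ exceeds the sample size $n$. Zhu and Atchad\'e avoid modelling them by using a rescaled Rayleigh quotient as a quasi-log-likelihood, and leave open whether the result can be calibrated for inference in high dimension. We show how to do so in the Gaussian canonical pair model. Up to an explicit normalizing factor, their quasi-likelihood is the exact conditional likelihood of a single canonical pair, given the within-view sample covariances. Our main theorem compares the resulting posterior with that of an oracle who knows both covariance matrices. On average over the prior, the two merge in total variation as soon as the mutual information between parameter and sample is $o(n)$. The prior needs no smoothness and the posterior need not be approximately Gaussian. For $s$-sparse priors, merging holds when $s\log p=o(n)$, uniformly over all correlation matrices, and it can fail when $n$ is a small multiple of $s\log p$. At a fixed parameter, we obtain confidence regions that are valid for all $n$ and $p$ and rate-optimal in size without eigenvalue conditions. We also give conditions under which ordinary credible sets have asymptotically exact coverage in growing dimension. The main theorem extends to association models with arbitrary unknown marginal distributions.
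\end{abstract}

\section{Introduction}

Canonical correlation analysis looks for the most correlated linear combinations of two random vectors $X$ and $Y$. In high dimension the coefficient vectors are usually assumed sparse, while the covariance matrices $\Sigma_x$ and $\Sigma_y$ are left unstructured. These matrices contain of order $p^2$ nuisance parameters and admit no consistent estimator. Gao, Ma and Zhou \cite{GMZ} identify them as the main reason why sparse CCA is harder than sparse principal component analysis. The first rate-optimal procedure estimated them under structural assumptions \cite{CGRZ}. Later work reached the minimax rate without doing so \cite{GMRZ,GMZ,Tan}.

Much less is known about uncertainty quantification. De-biasing gives asymptotically normal estimators of individual loadings, under bounded eigenvalues and additional sparsity conditions \cite{Laha}. Resampling intervals are studied in \cite{KL}, and a Bayesian method based on multivariate ranks in \cite{BNH}. Zhu and Atchad\'e \cite{ZA} combine a spike-and-slab prior with the quasi-likelihood $\exp(\sigma_n\mathsf R_n)$, where $\mathsf R_n$ is the sample Rayleigh quotient and $\sigma_n$ is chosen by the user. They prove contraction at the minimax rate, but advise against using the quasi-posterior for inference, because nothing determines $\sigma_n$. The usual corrections of quasi-posteriors \cite{CH,Shaby} rest on fixed-dimensional normal approximations, and \cite[Section 2.3.2]{ZA} poses calibration in growing dimension as an open problem.

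We solve this problem in the Gaussian canonical pair model, by a route that uses no normal approximation. The starting point is that $\exp(\sigma\mathsf R_n)$, divided by a Bessel function of $\sigma$, is a true conditional likelihood (Theorem \ref{thm:lik}). It is free of $\Sigma_x$ and $\Sigma_y$ for all $n$ and $p$, and $\sigma$ is one of its parameters.

The main work is to determine what the conditioning loses. We compare the resulting posterior with the posterior of an oracle who is told $\Sigma_x$ and $\Sigma_y$. With one canonical correlation $\lambda$, their expected Kullback--Leibler divergence is at most $-\log(1-\lambda^4)$, whatever the dimension, sample size and prior (Theorem \ref{thm:finite}). Our main result, Theorem \ref{thm:main}, says that their expected total variation distance vanishes whenever the information per observation does. For sparse priors the condition is $s\log p=o(n)$, and this order is sharp. In that regime, knowledge of the covariance matrices would asymptotically change no posterior probability. All credible sets and inclusion probabilities are then calibrated on average over the prior, for every value of the nuisance parameters. Theorems \ref{thm:region} and \ref{thm:point} give guarantees at a fixed parameter.

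Conditioning on margins goes back to Fisher's exact test, and integrals over the orthogonal group are classical in multivariate analysis \cite{James}. In fixed dimension the margins are known to be nearly ancillary; see \cite[Example 2.30]{CoxH} for the bivariate normal. The closest general result we know is that of Sei and Yano \cite[Theorem 2]{SY}, for the association models of \cite{Osius,SY}. They show that conditional and full log-likelihood ratios differ by $o(n)$ in fixed dimension, at a rate that deteriorates with the dimension. A comparison in total variation needs an error $o(1)$, and we need it with no dependence on the dimension. The proof combines a second moment formula from the broken sample problem \cite{BH,JWX}, reverse hypercontractivity \cite{Borell,MOS}, and sample splitting.

Section \ref{sec:main} presents the likelihood and the results for Gaussian data. Section \ref{sec:mixed} treats arbitrary margins. The proofs are in the appendix.

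\section{Bayesian sparse CCA using a conditional likelihood}\label{sec:main}

Let $(X,Y)\in\R^{p_x}\times\R^{p_y}$ be centered Gaussian with positive definite covariance $\Sigma$, and put $p=p_x+p_y$. Write
\[
\Sigma_{xy}=\Sigma_x\Big(\sum_j\lambda_ju_jv_j^\T\Big)\Sigma_y ,
\]
where $1>\lambda_1\ge\lambda_2\ge\dots>0$ are the nonzero canonical correlations, and the $u_j$ and $v_j$ are orthonormal for $\Sigma_x$ and $\Sigma_y$ respectively. Set
\[
\tau_j=\frac{\lambda_j}{1-\lambda_j^2},\qquad \theta=\sum_j\tau_ju_jv_j^\T=-(\Sigma^{-1})_{xy}.
\]
The $\tau_j$ are the singular values of $\Sigma_x^{1/2}\theta\Sigma_y^{1/2}$. Hence $(\theta,\Sigma_x,\Sigma_y)$ parametrizes the model, and its three components vary freely. The density of $(X,Y)$ with respect to the product $\mu\otimes\nu$ of its margins is
\begin{equation}\label{eq:K}
K_\theta(x,y)=e^{x^\T\theta y}\prod_j(1-\lambda_j^2)^{-1/2}\exp\Big(-\frac{\tau_j\lambda_j}{2}\big[(u_j^\T x)^2+(v_j^\T y)^2\big]\Big).
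\end{equation}
The support of $\theta$ is the pair $\delta=(S,T)$ of its sets of nonzero rows and columns, with size $|\delta|=|S|+|T|$. It lists the variables that enter the canonical vectors. Rank one corresponds to the single canonical pair model of \cite{CGRZ}, which is also the simulation model of \cite{ZA}.

We observe $n$ independent copies $Z_i=(X_i,Y_i)$, stored as the rows of $\Z=(\X,\Y)$. In terms of the sample covariances, the Rayleigh quotient of \cite{Tan,ZA} is
\[
\mathsf R_n(u,v)=\frac{2u^\T\hat\Sigma_{xy}v}{u^\T\hat\Sigma_xu+v^\T\hat\Sigma_yv}.
\]

\subsection{The Rayleigh quotient as a likelihood}

Let $\rmd g$ be the Haar probability on the orthogonal group $O(n)$, and define
\begin{equation}\label{eq:L}
L_\theta(\X,\Y)=\frac{\exp\tr(\X\theta\Y^\T)}{\int\exp\tr\big(\X\theta(g\Y)^\T\big)\,\rmd g}.
\end{equation}
Let $\G$ be the $\sigma$-field generated by $\X$ and $\Y^\T\Y$. Fix a $\G$-measurable $n\times p_y$ matrix $\Y_0$ with $\Y_0^\T\Y_0=\Y^\T\Y$.

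\begin{theorem}\label{thm:lik}
For all $n,p,\theta,\Sigma_x,\Sigma_y$, the conditional law of $\Y$ given $\G$ is that of $g\Y_0$, where $g\in O(n)$ has density $L_\theta(\X,g\Y_0)$. If $\theta=uv^\T$, with the factors scaled so that $\|\X u\|=\|\Y v\|$, then
\begin{equation}\label{eq:ray}
L_\theta(\Z)=\frac{\exp\big(\sigma\,\mathsf R_n(u,v)\big)}{\psi_n(\sigma)},\qquad \sigma=\|\X u\|\,\|\Y v\|,
\end{equation}
where $\psi_n(\sigma)=\Gamma(n/2)(2/\sigma)^{n/2-1}I_{n/2-1}(\sigma)$ and $I_{n/2-1}$ is the modified Bessel function.
\end{theorem}
\begin{proof} See Section \ref{sec:pf1}. \end{proof}

The scale in \cite{ZA} therefore has a true value, close to $n\lambda_1/(1-\lambda_1^2)$, and the factor $1/\psi_n(\sigma)$ lets the data determine it. Evaluating \eqref{eq:ray} costs one Bessel function more than evaluating the Rayleigh quotient.

\subsection{Comparison with the oracle posterior}

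Given a prior $\Pi$ on $\theta$, define
\[
\Pi(\rmd\theta|\Z)\propto L_\theta(\Z)\,\Pi(\rmd\theta),\qquad
\Pi^\circ(\rmd\theta|\Z)\propto\prod_{i=1}^nK_\theta(Z_i)\,\Pi(\rmd\theta).
\]
The first distribution is computable from the data. The second is the oracle posterior, which uses the true $\Sigma_x$ and $\Sigma_y$. Fix these two matrices, and let $\PP$ be the joint law of $(\theta,\Z)$ when $\theta\sim\Pi$. We begin with a bound that holds in every regime.

\begin{theorem}\label{thm:finite}
Let $V=\int\prod_{i\le j}(1-\lambda_i^2\lambda_j^2)^{-1}\,\Pi(\rmd\theta)$. Then
\[
\E_\PP\,\KL\big(\Pi^\circ(\cdot|\Z)\,\|\,\Pi(\cdot|\Z)\big)\le\log V .
\]
Moreover, every region $\mathcal C=\mathcal C(\Z)$ with $\Pi(\mathcal C|\Z)=1-\alpha$ satisfies
\[
\big|\PP(\theta\in\mathcal C)-(1-\alpha)\big|\le\sqrt{\alpha(1-\alpha)(V-1)}.
\]
\end{theorem}
\begin{proof} See Section \ref{sec:pf1}. \end{proof}

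For a single pair with correlation $\lambda$ we have $V=1/(1-\lambda^4)$. At the value $\lambda=0.8$ used in \cite{ZA}, knowing both covariance matrices is thus worth less than one bit, whatever $n$ and $p$.

The bound does not vanish unless the correlations do. To go further, define
\[
\Delta_n(\Pi)=\E_\PP\big\|\Pi(\cdot|\Z)-\Pi^\circ(\cdot|\Z)\big\|_\tv ,
\]
where $\|\cdot\|_\tv$ is the supremum over measurable sets. Let $\mathcal I_n$ be the mutual information between $\theta$ and $\Z$ under $\PP$.

\begin{assumption}\label{H1}
There are $\bar\lambda\in(0,1)$ and $D<\infty$ such that $\lambda_1\le\bar\lambda$ and $\sum_j\lambda_j^2\le D$ for $\Pi$-almost every $\theta$.
\end{assumption}

\begin{theorem}\label{thm:main}
Assume H\ref{H1}. There are $\gamma=\gamma(\bar\lambda)>0$ and $C=C(\bar\lambda,D)$ such that
\[
\Delta_n(\Pi)\le C\,(\mathcal I_n/n)^\gamma .
\]
The constants do not depend on $n$, $p$, $\Pi$, $\Sigma_x$ or $\Sigma_y$.
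\end{theorem}
\begin{proof} See Section \ref{sec:pfmain}. \end{proof}

Since $\Pi^\circ(\cdot|\Z)$ is the true conditional law of $\theta$, the theorem bounds the calibration error of all posterior statements at once. For any loss with values in $[0,1]$, a Bayes rule computed from $\Pi(\cdot|\Z)$ has risk within $2\Delta_n(\Pi)$ of the best rule that knows $\Sigma_x$ and $\Sigma_y$. No lower bound on the nonzero coefficients is needed. The posterior may therefore stay spread over many supports and be far from any Gaussian.

The idea of the proof is as follows. The two likelihoods differ by a factor $m_\theta$, the likelihood ratio of the conditioning statistic. This factor remains random in the limit, and we do not control it uniformly in $\theta$. We show instead that the oracle can \emph{predict} its value at the true parameter, using a small part of the sample to learn $\theta$. A quantity that can be predicted from the data is nearly constant under the posterior, so it cancels in Bayes' formula.

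\subsubsection{Sparse priors}

Assumption H\ref{H1} involves both the prior and the covariances. For sign-symmetric priors, such as those built from symmetric slabs, it can be removed.

\begin{corollary}\label{cor:sparse}
Fix $r_0$, and let $\Pi_n$ be priors on matrices of rank at most $r_0$ and support size at most $s\le n\wedge p$.
\begin{enumerate}
\item[(i)] Under H\ref{H1}, $\mathcal I_n\le C(r_0,\bar\lambda)\,s\,[\log p+\log(en/s)]$.
\item[(ii)] Suppose instead that $\Pi_n$ is invariant under sign changes of rows and of columns, and that the laws of $\|\theta\|_{\mathsf F}$ under $\Pi_n$ are tight. If $s\log p=o(n)$, then
\[
\sup_{\Sigma_x,\Sigma_y}\Delta_n(\Pi_n)\longrightarrow0,
\]
where the supremum is over all positive definite matrices with unit diagonal.
\end{enumerate}
\end{corollary}

The order $s\log p$ cannot be lowered, even for identity covariances.

\begin{proposition}\label{prop:sharp}
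Let $p_x=p_y=q\to\infty$ and $\Sigma_x=\Sigma_y=I$. Let $\theta=uu^\T/2$, where $u$ is uniform among the vectors with $k\le q^{1/3}$ entries equal to $k^{-1/2}$ and the others zero. If $n\le(k\log q)/6$, then $\liminf\Delta_n(\Pi)>0$.
\end{proposition}
\begin{proof} Both results are proved in Section \ref{sec:pfsparse}. \end{proof}

\begin{remark}
These results are uniform in the covariances and averaged over $\theta$. They do not say that the minimax risks with known and unknown covariances coincide, since a least favourable prior may depend on $\Sigma_x$ and $\Sigma_y$.
\end{remark}

\subsection{Frequentist inference}

We now fix the true parameter $\theta_\star$, and allow the prior to depend on $\G$. Write $\pi_\theta=L_\theta/\int L\,\rmd\Pi$ for the density of the posterior with respect to the prior, and define
\[
t_\alpha(\theta)=\sup\{t:P_\theta(\pi_\theta<t\,|\,\G)\le\alpha\},\qquad
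\mathcal C_\alpha=\{\theta:\pi_\theta\ge t_\alpha(\theta)\}.
\]
By Theorem \ref{thm:lik}, the threshold $t_\alpha(\theta)$ does not involve $\Sigma_x$ or $\Sigma_y$. Inverting a mixture likelihood ratio in this way is a classical device \cite{Pratt,Robbins}.

To bound the size of the region in the single pair model we use the following \emph{invariant prior}, an analogue of the $g$-prior.
\begin{enumerate}
\item Draw $\delta=(S,T)$, with $1\le|S|,|T|\le n$, with probability proportional to $(np)^{-2|\delta|}$.
\item Draw $u$ and $v$, supported on $S$ and $T$, so that $\X u$ and $\Y v$ are independent and uniform on the unit spheres of the column spaces of $\X_S$ and $\Y_T$.
\item Put $\theta=\sigma uv^\T$, where $\sigma/n$ is independent with density $(1+t)^{-2}$ on $(0,\infty)$.
\end{enumerate}
For rank-one $\theta=uv^\T$ and $\theta_\star$ with canonical pair $(u_\star,v_\star)$, let
\[
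d^2(\theta,\theta_\star)=\sin^2\angle(u,u_\star)+\sin^2\angle(v,v_\star),
\]
the angles being taken in the $\Sigma_x$ and $\Sigma_y$ inner products. Put $\ell=\log(np)$.

\begin{theorem}\label{thm:region}
(i) For every prior and all $n,p,\theta_\star,\Sigma_x,\Sigma_y$, we have $P_{\theta_\star}(\theta_\star\in\mathcal C_\alpha|\G)\ge1-\alpha$, with equality if $\pi_{\theta_\star}$ has no conditional atom at its threshold. Moreover $\mathcal C_\alpha\subseteq\{\theta:\pi_\theta\ge\alpha\}$.

(ii) Use the invariant prior. Let $\theta_\star$ have rank one, support size $s$ and canonical correlation $\lambda\le\bar\lambda<1$. There are $c,C$, depending only on $\bar\lambda$, such that the following holds when $s\ell\le cn\lambda^2$. With probability at least $1-C(np)^{-s}$, for all $k,t\ge0$ with $(k+s)\ell+t\le cn\lambda^2$, every rank-one $\theta$ with support size at most $k$ and $\pi_\theta\ge e^{-t}$ satisfies
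\[
d^2(\theta,\theta_\star)\le C\,\frac{(k+s)\ell+t}{n\lambda^2}.
\]
In addition, $\E_{\theta_\star}\Pi\big(d^2(\theta,\theta_\star)>Cs\ell/(n\lambda^2)\,\big|\,\Z\big)\le C(np)^{-s}$.
\end{theorem}
\begin{proof} See Section \ref{sec:pfregion}. \end{proof}

Given an upper bound $\bar s\ge s$, the rank-one elements of $\mathcal C_\alpha$ with support size at most $\bar s$ thus form a finite-sample confidence region of squared radius $O(\bar s\ell/(n\lambda^2))$. This is the minimax rate of \cite[Theorem 3.2]{GMZ}, with $\log(np)$ in place of $\log(ep/\bar s)$. There is no condition on the eigenvalues of $\Sigma_x$ or $\Sigma_y$.

The next result shows that ordinary credible sets, with no adjustment, attain their nominal level. Let $\hat\delta$ be the most probable support. We consider sets $\mathcal C$ of directions ($\theta$ modulo positive scalars) with $\Pi(\mathcal C|\Z,\hat\delta)=1-\alpha$. We call $\mathcal C$ \emph{equivariant} if it is computed from the sample covariance of the selected variables by a rule that commutes with invertible linear changes of variables within each view. Upper level sets of the sample correlation are equivariant. So are balls, for the sample version of $d$, around the leading sample canonical pair on $\hat\delta$.

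\begin{theorem}\label{thm:point}
Let $\theta_\star$ have rank one and canonical correlation $\lambda\le\bar\lambda<1$, and let $s\ell=o(n\lambda^2)$. Assume one of the following.
\begin{enumerate}
\item[(a)] The invariant prior is conditioned on a fixed $\delta_\star$ of size $s$ that contains the support of $\theta_\star$. This includes non-sparse CCA, with $s=p$.
\item[(b)] The full invariant prior is used, and $\theta_\star$ has support $\delta_\star$ of size $s$. Every rank-one $\theta$ whose support does not contain $\delta_\star$ satisfies $d^2(\theta,\theta_\star)>Cs\ell/(n\lambda^2)$, with $C$ as in Theorem \ref{thm:region}.
\end{enumerate}
Then every equivariant credible set satisfies $P_{\theta_\star}(\theta_\star\in\mathcal C)\to1-\alpha$, along any sequence of covariance matrices.
\end{theorem}
\begin{proof} See Section \ref{sec:pfpoint}. \end{proof}

For well-conditioned covariances, the separation in (b) asks that the squared nonzero loadings exceed a multiple of $s\ell/(n\lambda^2)$. We have not tried to weaken it, and it plays no role in the other theorems.

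\section{Extension to mixed data}\label{sec:mixed}

Let now $\mu$ and $\nu$ be arbitrary laws on $\R^{p_x}$ and $\R^{p_y}$. They may be discrete, truncated or heavy-tailed. Given a bounded function $c_\theta(x,y)$, there is a unique coupling of $\mu$ and $\nu$ with a density of the form
\[
K_\theta(x,y)=\exp\big(c_\theta(x,y)-\phi_\theta(x)-\chi_\theta(y)\big)
\]
with respect to $\mu\otimes\nu$ \cite[Theorem 1]{SY}. We assume joint measurability in $(\theta,x,y)$. The Gaussian density \eqref{eq:K} has the same form, with $c_\theta=x^\T\theta y$.

The functions $\phi_\theta$ and $\chi_\theta$ depend on the unknown margins. They are eliminated by replacing rotations with permutations, which gives the conditional likelihood of \cite{SY}:
\[
L_\theta(\Z)=\frac{\exp\sum_ic_\theta(X_i,Y_i)}{\frac1{n!}\sum_{g\in S_n}\exp\sum_ic_\theta(X_i,Y_{g(i)})}.
\]
The denominator is the normalized permanent of a positive matrix, so it can be approximated in randomized polynomial time \cite{JSV}. Define $\Delta_n(\Pi)$ and $\mathcal I_n$ as before. The oracle now knows $\mu$ and $\nu$ completely.

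\begin{theorem}\label{thm:mixed}
If $|c_\theta|\le\bar c$ for all $\theta$, then $\Delta_n(\Pi)\le C(\mathcal I_n/n)^\gamma$, where $C$ and $\gamma>0$ depend only on $\bar c$.

In particular, let $c_\theta(x,y)=\kappa\,h(u^\T x)h(v^\T y)$, where $h:\R\to[-1,1]$ is a given nondecreasing function, $|\kappa|\le\bar c$ and $\|u\|_0+\|v\|_0\le s$. If $s\log p=o(n)$, then $\Delta_n(\Pi)\to0$ uniformly over all priors and all margins $\mu,\nu$.
\end{theorem}
\begin{proof} See Sections \ref{sec:pfmain} and \ref{sec:pfsparse}. \end{proof}

\section{Conclusion}

Once normalized, the Rayleigh quotient quasi-likelihood is an exact likelihood for a Gaussian canonical pair. Its posterior ignores two covariance matrices that cannot be estimated, and still agrees asymptotically with the posterior that knows them when $s\log p=o(n)$.

Some questions remain open. The exponent $\gamma$ from our proof is small and surely not optimal. With several canonical pairs, Theorems \ref{thm:lik}--\ref{thm:main} apply to the likelihood \eqref{eq:L}, but we make no claim for the rank-one formula \eqref{eq:ray} when further pairs are present and left out of the model. The model of Section \ref{sec:mixed} differs from the latent Gaussian copula used in \cite{ZA}, which we do not cover. Finally, our results concern the posterior itself, not the time needed to sample from it.

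\appendix
\section{Proofs}

The constants $c,C$ may change from line to line, and depend only on the quantities named in the statement being proved. Let $P_0$ be the law of $\Z$ when $X\sim\mu$ and $Y\sim\nu$ are independent. Norms $\|\cdot\|_q$ of functions refer to $P_0$ or to $\mu\otimes\nu$. Let $G=O(n)$ in the Gaussian model and $G=S_n$ in Section \ref{sec:mixed}. In both cases $G$ contains the permutations, acts on $\Y$, and preserves $P_0$.

For a kernel $K$ put
\[
\Lambda_K(\Z)=\prod_{i=1}^nK(X_i,Y_i),\qquad m_K(\Z)=\int_G\Lambda_K(\X,g\Y)\,\rmd g,
\]
and write $\Lambda_\theta,m_\theta$ when $K=K_\theta$. The factors of $\Lambda_\theta$ that involve only $\X$ or only $\Y$ are $G$-invariant. Therefore
\begin{equation}\label{eq:fact}
\Lambda_\theta=m_\theta L_\theta .
\end{equation}

Since $L_\theta$ averages to one on each orbit, $\QQ(\rmd\theta,\rmd\Z)=\Pi(\rmd\theta)L_\theta(\Z)P_0(\rmd\Z)$ is a probability. It has three properties:
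\begin{itemize}
\item under $\QQ$, the law of $\theta$ given $\Z$ is $\Pi(\cdot|\Z)$;
\item under $\QQ$, given $\theta$, a $G$-invariant statistic such as $m_\theta$ has the same law as under $P_0$;
\item $\rmd\PP/\rmd\QQ=m_\theta$.
\end{itemize}
Thus $\Pi^\circ(\cdot|\Z)$ has density $m_\theta/\E_\QQ(m_\theta|\Z)$ with respect to $\Pi(\cdot|\Z)$, and $\E_\QQ(m_\theta|\Z)$ is the likelihood ratio of the two marginal laws of $\Z$. For every function $\hat m$ of $\Z$ we obtain
\begin{equation}\label{eq:key}
\Delta_n(\Pi)=\tfrac12\,\E_\QQ\big|m_\theta-\E_\QQ(m_\theta|\Z)\big|\le\E_\QQ|m_\theta-\hat m|,
\end{equation}
by the triangle and Jensen inequalities. The function $\hat m$ may depend on $\mu$ and $\nu$.

\subsection{Proof of Theorems \ref{thm:lik} and \ref{thm:finite}}\label{sec:pf1}

The orbits of $O(n)$ are the level sets of $\Y\mapsto\Y^\T\Y$. Under $P_0$ and given $\G$, the matrix $\Y$ is therefore distributed as $g\Y_0$ with $g$ uniform. Under $P_\theta$ the conditional density is $\Lambda_\theta/m_\theta=L_\theta$.

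If $\theta=uv^\T$, then $\tr(\X\theta(g\Y)^\T)=\langle\X u,g\Y v\rangle$. At $g=I$ this equals $\sigma\mathsf R_n(u,v)$. For uniform $g$ it is distributed as $\sigma U$, where $U$ is a coordinate of a uniform unit vector in $\R^n$. Since $\E e^{\sigma U}=\psi_n(\sigma)$, Theorem \ref{thm:lik} follows.

For Theorem \ref{thm:finite} we show that
\begin{equation}\label{eq:molien}
\E_0m_\theta^2\le\prod_{i\le j}(1-\lambda_i^2\lambda_j^2)^{-1},\quad\text{with equality in rank one.}
\end{equation}
Let $M_\lambda(\xi,\eta)$ be the density of two $\lambda$-correlated standard Gaussian vectors of $\R^n$ with respect to two independent ones. Then $\Lambda_\theta=\prod_jM_{\lambda_j}(\X u_j,\Y v_j)$, and the arguments are independent standard Gaussian vectors under $P_0$. Integrating first over $\xi$ and then over $\eta$ gives
\[
\E\,M_\lambda(\xi,\eta)M_\lambda(\xi,g\eta)=\E\,M_{\lambda^2}(\eta,g\eta)
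=\det\big((1+\lambda^4)I-\lambda^2(g+g^\T)\big)^{-1/2}=\frac1{\det(I-\lambda^2g)}.
\]
Hence $\E_0m_\theta^2=\int\prod_j\det(I-\lambda_j^2g)^{-1}\rmd g$. By Molien's formula, this is the generating function, evaluated at $(\lambda_j^2)_j$, of the dimensions of the spaces of multi-homogeneous $O(n)$-invariant polynomials in vectors $\eta_1,\eta_2,\dots$ These invariants are generated by the inner products $\langle\eta_i,\eta_j\rangle$, $i\le j$ \cite{Weyl}. For one vector they are exactly the polynomials in $\|\eta_1\|^2$. This proves \eqref{eq:molien}, and so $\E_\QQ m_\theta^2\le V$.

By the chain rule, the expected divergence between the posteriors is at most
\[
\KL(\PP\|\QQ)=\E_\PP\log m_\theta\le\log\E_\QQ m_\theta^2\le\log V .
\]
Finally, $\QQ(\theta\in\mathcal C)=1-\alpha$, so $\PP(\theta\in\mathcal C)-(1-\alpha)=\mathrm{Cov}_\QQ(m_\theta,\mathbf 1_{\theta\in\mathcal C})$. The Cauchy--Schwarz inequality gives the last claim.\qed

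\subsection{Proof of Theorem \ref{thm:main} and of the bound in Theorem \ref{thm:mixed}}\label{sec:pfmain}

The same argument covers both models. It uses three lemmas, which are stated and proved after it. As $\Delta_n\le1$, it suffices to prove $\Delta_n\le C\iota^{2\gamma}$ for every $\iota\in(0,1)$ with $\mathcal I_n\le n\iota^2$.

\paragraph{Step 1: learning $\theta$ from a small block.} By the chain rule,
\[
\mathcal I_n=\sum_{k=0}^{n-1}I(\theta;Z_{k+1}|Z_1,\dots,Z_k).
\]
There is therefore an integer $0\le k\le n\iota$ whose term is at most $\iota$. As in \cite{YB}, this term is the expected divergence of $K_\theta$ from the oracle's predictive density $\bar K$ given $Z_1,\dots,Z_k$.

Draw $\theta'$ from the oracle posterior given $Z_1,\dots,Z_k$, conditionally independently of everything else. Given these observations, $\theta$ and $\theta'$ have the same law. By Pinsker's inequality,
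\[
\E\|K_\theta-K_{\theta'}\|_1\le2\,\E\|K_\theta-\bar K\|_1\le2\sqrt{2\iota}.
\]
Lemma \ref{lem:noise} gives $\|K_\theta\|_q\le C$ for some $q>2$. Interpolating between $L^1$ and $L^q$, and setting $\zeta=(q-2)/(4q-4)$, we get
\begin{equation}\label{eq:learn}
\E\|K_\theta-K_{\theta'}\|_2\le C\iota^\zeta .
\end{equation}

\paragraph{Step 2: predicting $m_\theta$ under $\PP$.} Suppose that $f(\Z)$ is invariant under permutations of the $Y_i$ within each of the blocks $\{1,\dots,k\}$ and $\{k+1,\dots,n\}$. In $\E_\theta|f|=\E_0(|f|\Lambda_\theta)$ we may then average $\Lambda_\theta$ over these permutations. The average is a product of two factors, independent under $P_0$, and each is bounded in $L^2$ by Lemma \ref{lem:lip}. Hence
\begin{equation}\label{eq:transfer}
\E_\theta|f|\le C\|f\|_2 .
\end{equation}

Put $\bar m_\theta=\E_0(m_\theta|Z_{k+1},\dots,Z_n)$. Both $m_\theta$ and $\bar m_\theta$ have the invariance above. By \eqref{eq:transfer} and Lemma \ref{lem:smooth}(i),
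\[
\E_\PP|m_\theta-\bar m_\theta|\le C\sqrt{k/n}\le C\iota^{1/2}.
\]
Given $(\theta,\theta')$, the last $n-k$ observations are still independent with density $K_\theta$, and $\bar m_\theta-\bar m_{\theta'}$ depends on them only. So \eqref{eq:transfer}, Lemma \ref{lem:lip} and \eqref{eq:learn} give
\[
\E|\bar m_\theta-\bar m_{\theta'}|\le C\,\E\|m_\theta-m_{\theta'}\|_2\le C\iota^\zeta .
\]
Let $\hat m=\int\bar m_{\theta'}\,\Pi^\circ(\rmd\theta'|Z_1,\dots,Z_k)$, which is a function of $\Z$. By Jensen's inequality, $\E_\PP|m_\theta-\hat m|\le C\iota^\zeta$.

\paragraph{Step 3: passing to $\QQ$.} Lemma \ref{lem:smooth}(ii) gives $\E_\QQ m_\theta^{-\beta}\le C$ for some $\beta>0$. Put $\beta'=\beta/(1+\beta)$. Since $\rmd\PP=m_\theta\,\rmd\QQ$, H\"older's inequality yields
\[
\E_\QQ|m_\theta-\hat m|^{\beta'}\le\big(\E_\PP|m_\theta-\hat m|\big)^{\beta'}\big(\E_\QQ m_\theta^{-\beta}\big)^{1-\beta'}\le C\iota^{\zeta\beta'} .
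\]
Apply \eqref{eq:key} to $\hat m\wedge N$, where $N\ge1$. Since $\E_\QQ m_\theta^2\le C$,
\[
\Delta_n\le\E_\QQ(m_\theta-N)_++\E_\QQ|m_\theta\wedge N-\hat m\wedge N|\le\frac CN+CN^{1-\beta'}\iota^{\zeta\beta'} .
\]
The choice $N=\iota^{-\zeta\beta'/2}$ proves the result, with $\gamma=\zeta\beta'/4$.\qed

\medskip
We turn to the lemmas. Call $K>0$ a \emph{coupling density} if $K\cdot(\mu\otimes\nu)$ has margins $\mu$ and $\nu$. Its maximal correlation is the operator norm of the kernel $K-1$. Let $\mathcal K(\lambda',D')$ be the set of coupling densities with maximal correlation at most $\lambda'<1$ and $\|K\|_2\le D'$.

For $\rho\in(0,1)$ we define a noise operator on $L^2(\mu)$, and likewise on $L^2(\nu)$. With $X\sim\mu$, it is
\begin{align*}
T_\rho f(x)&=\E f\big(\rho x+\sqrt{1-\rho^2}\,X\big)&&\text{in the Gaussian model},\\
T_\rho f(x)&=\rho f(x)+(1-\rho)\E f(X)&&\text{in Section \ref{sec:mixed}}.
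\end{align*}
It is self-adjoint, fixes constants, and has norm at most $\rho$ on mean-zero functions. Let $\mathbf T$ denote a tensor product of such operators. We use two published inequalities.
\begin{itemize}
\item In the Gaussian case, $\|\mathbf Tf\|_q\le\|f\|_{q'}$ whenever $1<q'\le q$ and $\rho^2\le(q'-1)/(q-1)$ \cite{Nelson}.
\item In both cases, $\|\mathbf Tf\|_q\ge\|f\|_{q'}$ for positive $f$, whenever $q<q'<1$ and $\rho\le(1-q')/(1-q)$. Negative exponents are allowed. See \cite{Borell} and \cite[Corollary 1.11]{MOS}.
\end{itemize}
The statement in \cite{MOS} is for finite spaces. For $f$ bounded above and below, which is the case we need, it extends to general spaces by conditioning on increasing finite partitions.

\begin{lemma}\label{lem:noise}
There are $\rho,\lambda'\in(0,1)$, $q>2$ and $D'<\infty$ such that $K_\theta=(T_\rho\otimes T_\rho)\tilde K_\theta$, with $\tilde K_\theta,K_\theta\in\mathcal K(\lambda',D')$ and $\|K_\theta\|_q\le D'$. Under H\ref{H1}, the constants depend only on $(\bar\lambda,D)$, and $\rho,q$ only on $\bar\lambda$. In Section \ref{sec:mixed} they depend only on $\bar c$.
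\end{lemma}
\begin{proof}
In the Gaussian model take $\rho=\bar\lambda^{1/4}$, and let $\tilde K_\theta$ be the Gaussian coupling with cross-covariance $\Sigma_{xy}/\rho^2$. Its canonical correlations are $\tilde\lambda_j=\lambda_j/\sqrt{\bar\lambda}$. By Mehler's expansion, its maximal correlation is $\tilde\lambda_1\le\sqrt{\bar\lambda}$, and $\|\tilde K_\theta\|_2^2=\prod_j(1-\tilde\lambda_j^2)^{-1}\le C$. The noise multiplies the cross-covariance by $\rho^2$, so it maps $\tilde K_\theta$ to $K_\theta$. Nelson's inequality gives the $L^q$ bound, with $q=1+\rho^{-2}$.

In Section \ref{sec:mixed} put $\epsilon=e^{-4\bar c}$; we may assume $\bar c>0$. The ratio of $K_\theta(x,y)K_\theta(x',y')$ to $K_\theta(x,y')K_\theta(x',y)$ lies in $[\epsilon,1/\epsilon]$. Integrating over $(x',y')$ gives $\epsilon\le K_\theta\le1/\epsilon$. Take $\rho^2=1-\epsilon/2$ and $\tilde K_\theta=1+(K_\theta-1)/\rho^2$. This coupling density is bounded and is at least $\epsilon/2$, so its maximal correlation is at most $1-\epsilon/2$.
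\end{proof}

The second moment bound in the next lemma is due to Bai and Hsing \cite{BH}; see also \cite{JWX}. We include a proof because we need it for complex kernels.

\begin{lemma}\label{lem:lip}
For $K,K'\in\mathcal K(\lambda',D')$, all $n$, and either group $G$,
\[
\|m_K\|_2\le C,\qquad\|m_K-m_{K'}\|_2\le C\|K-K'\|_2,
\]
where $C=C(\lambda',D')$.
\end{lemma}
\begin{proof}
Averaging over $G$ is a contraction of $L^2(P_0)$ that factors through averaging over $S_n$. We may thus take $G=S_n$.

Let $H$ be a complex square-integrable kernel that integrates to zero in each variable, with singular values $1>s_1\ge s_2\ge\cdots$. Then $1+H$ has a singular value decomposition $\sum_{j\ge0}s_jf_j\otimes h_j$ with $s_0=1$. In multi-index notation,
\[
\Lambda_{1+H}=\sum_{J\in\mathbb N^n}s_Jf_J(\X)h_J(\Y).
\]
The $f_J$ are orthonormal. The symmetrization of $h_J$ has squared norm $1/|\mathrm{orbit}(J)|$, the orbit being taken under $S_n$. Hence $\|m_{1+H}\|_2^2$ is the sum of $s_J^2$ over multisets $J$ of size $n$, and
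\[
\|m_{1+H}\|_2^2\le\prod_{j\ge1}(1-s_j^2)^{-1}\le\exp\big(\|H\|_2^2/(1-s_1^2)\big).
\]
This proves the first bound.

For the second, put $a=(1-\lambda')/2$ and $\epsilon=\|K-K'\|_2$. We may assume $0<\epsilon\le a$. The map $z\mapsto m_{K+z(K'-K)}$ is a polynomial with values in $L^2$. By the last display it is bounded by a constant $C$ on the complex disc $|z|\le a/\epsilon$. The Schwarz lemma gives $\|m_{K'}-m_K\|_2\le2C\epsilon/a$.
\end{proof}

\begin{lemma}\label{lem:smooth}
With the constants of Lemma \ref{lem:noise}:
\begin{enumerate}
\item[(i)] $\|m_\theta-\E_0(m_\theta|Z_{k+1},\dots,Z_n)\|_2^2\le Ck/n$;
\item[(ii)] $\E_0m_\theta^{-\beta}\le C$ for $\beta=(1-\rho)/(1+\rho)$;
\item[(iii)] in the Gaussian model, $\|m_\theta\|_q\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathbf T$ apply $T_\rho$ to each of the $2n$ variables. It commutes with the action of $G$. Hence $m_\theta=\mathbf T\tilde m$, where $\tilde m=m_{\tilde K_\theta}>0$ satisfies $\E_0\tilde m=1$ and $\|\tilde m\|_2\le C$.

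(i) Let $m_\theta=\sum_{A\subseteq\{1,\dots,n\}}m_A$ be the Hoeffding decomposition with respect to $Z_1,\dots,Z_n$ under $P_0$. Then $\|m_A\|_2\le\rho^{|A|}\|\tilde m_A\|_2$. Since $m_\theta$ is symmetric in the $Z_i$, the norm $\|m_A\|_2$ depends only on $|A|$. At most a fraction $jk/n$ of the sets of size $j$ meet $\{1,\dots,k\}$. The squared norm in (i) is the sum of $\|m_A\|_2^2$ over the sets that do, so it is at most
\[
\frac kn\sum_A|A|\rho^{2|A|}\|\tilde m_A\|_2^2\le\frac{Ck}n .
\]

(ii) Interpolating $\|\tilde m\|_1=1$ between the exponents $\beta$ and $2$ gives $\|\tilde m\|_\beta\ge c$. Since $\rho=(1-\beta)/(1+\beta)$, reverse hypercontractivity gives $\|m_\theta\|_{-\beta}\ge c$.

(iii) This is Nelson's inequality.
\end{proof}

\subsection{Proof of the results on sparse priors}\label{sec:pfsparse}

We use the following standard bound \cite{YB}. Suppose that every single-observation law in the support of the prior is within Kullback--Leibler divergence $\epsilon^2$ of one of $N$ fixed laws. Then $\mathcal I_n\le\log N+n\epsilon^2$.

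\paragraph{Proof of Corollary \ref{cor:sparse}.}
(i) Each support is contained in one of at most $p^s$ pairs $(S,T)$ of size $s$. Given such a pair, the law of $(X,Y)$ is determined by $\Gamma=\Sigma_x^{-1/2}\Sigma_{xy}\Sigma_y^{-1/2}$. This matrix has rank at most $r_0$ and norm at most $\bar\lambda$. Its column and row spaces lie in $\Sigma_x^{1/2}\R^S$ and $\Sigma_y^{1/2}\R^T$. The set of such matrices has an $\epsilon$-net in Frobenius norm of size $(C/\epsilon)^{r_0(s+1)}$. After whitening, the joint covariances have eigenvalues in $[1-\bar\lambda,2]$, so the divergence between two laws is at most $C\|\Gamma-\Gamma'\|_{\mathsf F}^2$. Take $\epsilon^2=s/n$.

(ii) We have $\sum_j\tau_j^2=\tr(\theta^\T\Sigma_x\theta\Sigma_y)$. Its average over sign changes is $\|\theta\|_{\mathsf F}^2$, because the diagonals equal one. For each $\epsilon>0$ there is thus $\bar\lambda_\epsilon<1$ such that $\Pi_n(\lambda_1>\bar\lambda_\epsilon)\le\epsilon$, for all $n,\Sigma_x,\Sigma_y$.

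Fix $\epsilon$. By \eqref{eq:molien} and $\E_0m_\theta=1$, there is $N=N(\epsilon)\ge1$ with $\E_\QQ(m_\theta-N)_+\le2\epsilon$. Let $\Pi_n'$ and $\QQ'$ be obtained by conditioning on $\lambda_1\le\bar\lambda_{\epsilon/N}$. Applying \eqref{eq:key} with $\hat m=\E_{\QQ'}(m_\theta|\Z)\wedge N$ gives
\[
\Delta_n(\Pi_n)\le2\epsilon+2\Delta_n(\Pi_n')+N\cdot\epsilon/N .
\]
The prior $\Pi_n'$ satisfies H\ref{H1} with $D=r_0$. By (i) and Theorem \ref{thm:main}, $\Delta_n(\Pi_n')\to0$ uniformly in the covariances.\qed

\paragraph{End of the proof of Theorem \ref{thm:mixed}.}
For a fixed support, the functions $x\mapsto h(u^\T x)$ form a VC-subgraph class of index $O(s)$. Whatever $\mu$, they therefore have an $\epsilon$-net in $L^2(\mu)$ of size $(C/\epsilon)^{Cs}$ \cite[Section 2.6]{VW}. The same bound follows for the functions $c_\theta$ in $L^2(\mu\otimes\nu)$.

Since $K_\theta$ and $K_{\theta'}$ have equal margins, their symmetrized divergence is
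\[
\mathcal J=\int(K_\theta-K_{\theta'})\log\frac{K_\theta}{K_{\theta'}}=\int(K_\theta-K_{\theta'})(c_\theta-c_{\theta'}).
\]
Both densities are at most $e^{4\bar c}$, so $\mathcal J\ge e^{-4\bar c}\|K_\theta-K_{\theta'}\|_2^2$. By Cauchy--Schwarz, $\mathcal J\le e^{4\bar c}\|c_\theta-c_{\theta'}\|_2^2$. Hence $\mathcal I_n\le Cs[\log p+\log(en/s)]=o(n)$.\qed

\paragraph{Proof of Proposition \ref{prop:sharp}.}
Here $\lambda=\sqrt2-1$. Let $F$ stand for either $\Lambda_\theta$ or $L_\theta$. It is a fixed function of $W=(\X u,\Y u)$, which is standard Gaussian in $\R^{2n}$ under $P_0$.

We have $\E_0F=1$ and $\E_0F^2\le2^n$. Indeed, $\E_0\Lambda_\theta^2=(1-\lambda^2)^{-n}$. Also $L_\theta\le e^\sigma$, where $\sigma\le\|W\|^2/4$ is $G$-invariant, so $\E_0L_\theta^2\le\E_0e^\sigma\le2^n$.

For two independent draws $u,u'$, the vectors $W,W'$ are $\varrho$-correlated, where $\varrho=j/k$ and $j$ is the size of the common support. By Nelson's inequality and interpolation,
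\[
\E_0F(W)F(W')\le\|F\|_{1+\varrho}^2\le(\E_0F^2)^{2\varrho}\le4^{nj/k}.
\]
The variable $j$ is hypergeometric, so the mean of the right side is at most $(1+4^{n/k}k/q)^k$. This tends to one, because $4^{n/k}\le q^{1/4}$. Hence $\bar\Lambda=\int\Lambda_\theta\,\rmd\Pi$ and $\bar L=\int L_\theta\,\rmd\Pi$ both tend to one in $L^2(P_0)$.

Since $\E_\QQ(m_\theta|\Z)=\bar\Lambda/\bar L$, the equality in \eqref{eq:key} gives
\[
2\Delta_n\ge\E_0|m_\theta-1|-\E_0|\bar\Lambda-\bar L| .
\]
The last term tends to zero. By \eqref{eq:molien}, $\|m_\theta-1\|_2^2=\lambda^4/(1-\lambda^4)$. With Lemma \ref{lem:smooth}(iii) and interpolation, this gives $\E_0|m_\theta-1|\ge c$.\qed

\subsection{Proof of Theorem \ref{thm:region}}\label{sec:pfregion}

The coverage statement follows from the definition of $t_\alpha$. By Theorem \ref{thm:lik}, $\E_\theta(1/\pi_\theta|\G)=1$. Markov's inequality then gives $t_\alpha(\theta)\ge\alpha$, which completes (i).

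For (ii), write $\Y=g\Y_0$ and $\Psi=\log\psi_n$. We describe $\theta=uv^\T$ by
\[
\sigma=\|\X u\|\|\Y v\|,\qquad a=\X u/\|\X u\|,\qquad b=\Y_0v/\|\Y_0v\| .
\]
The sample correlation is $r=a^\T gb$, and $\log L_\theta=\sigma r-\Psi(\sigma)$. Stars denote values at $\theta_\star$. Given $\G$, the variable $r_\star$ has density proportional to
\begin{equation}\label{eq:vmf}
e^{\sigma_\star t}(1-t^2)^{(n-3)/2},\qquad|t|<1 .
\end{equation}
Put $J(r)=\sup_{\sigma\ge0}[\sigma r-\Psi(\sigma)]$. This function is convex and vanishes for $r\le0$. Since $\Psi(\sigma)\le\sigma^2/(2n)$, it satisfies $J(r)\ge nr^2/2$ for $r\ge0$.

\paragraph{Step 1: two events.} Let $B$ be the block-diagonal part of $\Sigma$, and $A=\Sigma-B$. Denote their sample versions by $\hat B$ and $\hat A$, and put $\|w\|_B^2=w^\T Bw$. Any subvector of $(X,Y)$, whitened by the corresponding block of $B$, has a covariance of norm at most $2$. We apply \cite[Theorem 4.6.1]{Ver} and a union bound over subsets. With probability at least $1-Ce^{-s\ell}$, for all $k\ge0$ with $(k+s)\ell\le n$, and all $w,w'$ supported on a common set of size at most $k+s$,
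\begin{equation}\label{eq:E1}
|w^\T(\hat A-A)w'|\vee|w^\T(\hat B-B)w'|\le\eta\,\|w\|_B\|w'\|_B,\qquad\eta=C\sqrt{(k+s)\ell/n}.
\end{equation}
By taking $c$ small we may assume $\eta\le\lambda/12$.

Next, for each $\sigma>\sigma_\star$, the event $(\sigma-\sigma_\star)r_\star-\Psi(\sigma)+\Psi(\sigma_\star)>s\ell$ has probability at most $e^{-s\ell}$, by Markov's inequality. These events are nested half-lines in $r_\star$, so their union obeys the same bound. The same holds for $\sigma<\sigma_\star$. Thus, with probability at least $1-2e^{-s\ell}$,
\begin{equation}\label{eq:E2}
J(r_\star)\le\log L_{\theta_\star}+s\ell .
\end{equation}

We work on these two events. Put $w_\star=(u_\star,v_\star)/\sqrt2$ and $R_\star=\mathsf R_n(w_\star)$. Then \eqref{eq:E1} gives $\sigma_\star\le Cn$ and $|R_\star-\lambda|\le4\eta$. By the inequality of arithmetic and geometric means, $r_\star\ge R_\star\ge\lambda/2$.

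\paragraph{Step 2: the normalizing constant.} By \eqref{eq:L}, $|\log L_\theta-\log L_{\theta_\star}|$ is at most twice the nuclear norm of $\sigma ab^\T-\sigma_\star a_\star b_\star^\T$. This norm is at most $3$ if $\sigma\in[\sigma_\star,\sigma_\star+1]$ and $\|a-a_\star\|,\|b-b_\star\|\le1/(1+\sigma_\star)$. Given the true support, these constraints have prior probability at least $(c/n)^{s+1}$. The true support has probability at least $e^{-2s\ell}$. Therefore
\begin{equation}\label{eq:evid}
\int L_\theta\,\Pi(\rmd\theta)\ge e^{-Cs\ell}L_{\theta_\star}.
\end{equation}

\paragraph{Step 3: near-maximal correlation.} Suppose that $\pi_\theta\ge e^{-t}$. By \eqref{eq:E2} and \eqref{eq:evid}, $J(r)\ge J(r_\star)-t'$, where $t'=t+Cs\ell$. For $c$ small the right side is positive, so $r>0$. If $r\le r_\star$, convexity gives $J(r)\le(r/r_\star)J(r_\star)$. In all cases,
\begin{equation}\label{eq:near}
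r\ge r_\star-\frac{t'r_\star}{J(r_\star)}\ge r_\star-\frac{4t'}{n\lambda}.
\end{equation}

\paragraph{Step 4: curvature.} Rescale $u$ and $v$ by positive factors so that $\|\X u\|=\|\Y v\|$ and $w=(u,v)$ has $\|w\|_B=1$. Then $\mathsf R_n(w)=r$. Write $w=\omega w_\star+h$, with $h^\T Bw_\star=0$ and $|\omega|\le1$.

The generalized eigenvalues of $(A,B)$ are $\lambda$, with eigenvector $w_\star$, and otherwise $0$ or $-\lambda$. Hence $h^\T Aw_\star=0$ and $h^\T Ah\le0$. Also $w_\star^\T(\hat A-R_\star\hat B)w_\star=0$. Using \eqref{eq:near} on the left and \eqref{eq:E1} on the right,
\[
-\frac{8t'}{n\lambda}\le w^\T(\hat A-R_\star\hat B)w\le4\eta\|h\|_B-(R_\star-2\eta)\|h\|_B^2 .
\]
Since $R_\star-2\eta\ge\lambda/2$, we get $\|h\|_B^2\le C(\eta^2+t'/n)/\lambda^2$. By \eqref{eq:E1}, both $u^\T\Sigma_xu$ and $v^\T\Sigma_yv$ are at least $1/3$. Hence $d^2(\theta,\theta_\star)\le3\|h\|_B^2$, which is the first claim.

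\paragraph{Step 5: contraction.} The set $\{\pi_\theta<e^{-s\ell}\}$ has posterior probability at most $e^{-s\ell}$. Moreover,
\[
\E_{\theta_\star}\int_{|\delta|>k}\frac{L_\theta}{L_{\theta_\star}}\,\rmd\Pi=\Pi(|\delta|>k)\le e^{(4-k)\ell}.
\]
Take $k=C's$, with $C'$ large enough to absorb the factor in \eqref{eq:evid}. The first claim, applied with this $k$ and $t=s\ell$, finishes the proof after decreasing $c$.\qed

\subsection{Proof of Theorem \ref{thm:point}}\label{sec:pfpoint}

We keep the notation of Section \ref{sec:pfregion}. Steps 1--3 there remain valid when the prior is conditioned on $\delta_\star$, and also when $\sigma$ is in addition fixed at $\sigma_\star$. With probability tending to one, $\sigma_\star\asymp n\lambda$. We will use that
\begin{equation}\label{eq:psi}
c/n\le\Psi''(\sigma)\le C/n\qquad\text{for }0\le\sigma\le2\sigma_\star .
\end{equation}
Indeed, $\Psi''(\sigma)$ is the variance of the density \eqref{eq:vmf} with parameter $\sigma$. This density is $(n-3)$-strongly log-concave, which gives the upper bound. Its mode is bounded away from $\pm1$, and near the mode its logarithm has second derivative at least $-Cn$. So the density is at most $C\sqrt n$, which gives the lower bound.

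\paragraph{Step 1: invariance.} This step is the classical argument for group models \cite{Eaton}. Condition on $\G$. Let $E$ and $F$ be the column spaces of $\X$ and $\Y_0$ restricted to $\delta_\star$. The group $O(E)\times O(F)$, extended by the identity on the orthogonal complements, acts by
\[
(g,a,b)\mapsto(h_1gh_2^\T,\;h_1a,\;h_2b).
\]
It preserves $r$ and the Haar measure, and it is transitive on pairs of unit vectors in $E\times F$.

Call the \emph{randomized model} the one in which $\sigma_\star$ is fixed and $(a_\star,b_\star)$ is uniform. An invariant function of $(g,a_\star,b_\star)$ has the same law under $\theta_\star$ as in the randomized model. In that model $g$ has a density $f_\star$, and the conditional law of the direction given $g$ is $\Pi_\star$, where
\[
f_\star(g)=\int e^{\sigma_\star r-\Psi(\sigma_\star)}\,\rmd a\,\rmd b,\qquad\Pi_\star(\rmd a,\rmd b)\propto e^{\sigma_\star r}\,\rmd a\,\rmd b .
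\]
Let $\mathcal C'$ be the set that the given rule produces on the support $\delta_\star$. The group acts on the sample covariance by changes of variables within each view. So $\Pi_\star(\mathcal C')$ and the indicator of $\theta_\star\in\mathcal C'$ are invariant, and
\[
P_{\theta_\star}(\theta_\star\in\mathcal C')=\E_{\theta_\star}\Pi_\star(\mathcal C').
\]
It remains to prove two facts. First, $\hat\delta=\delta_\star$ with probability tending to one. Second, the law of the direction under $\Pi(\cdot|\Z,\delta_\star)$ is within $o_P(1)$ of $\Pi_\star$ in total variation.

\paragraph{Step 2: the support.} Only case (b) needs an argument. By Theorem \ref{thm:region}, the supports that do not contain $\delta_\star$ have total posterior probability $o_P(1)$.

For $\delta\supseteq\delta_\star$, the marginal likelihood $f_\delta(g)=\int L_\theta\,\Pi(\rmd\theta|\delta)$ is an invariant probability density. By Step 1, $\E_{\theta_\star}(f_\delta/f_\star)=1$. Restricting $\sigma$ to $[\sigma_\star,\sigma_\star+1]$ gives $f_{\delta_\star}\ge cf_\star/n$. The posterior odds of all strict supersets against $\delta_\star$ are therefore
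\[
O_P\Big(n\sum_{j\ge1}p^j(np)^{-2j}\Big)=o_P(1).
\]

\paragraph{Step 3: localization.} Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the sample canonical correlations on $\delta_\star$, with $\hat\lambda_2=0$ if there is only one. They are the singular values of the bilinear form $r$ on $E\times F$. By \eqref{eq:E1} and the Courant--Fischer formula, $\hat\lambda_1=\lambda+o_P(\lambda)$ and $\hat\lambda_2=o_P(\lambda)$.

Use bases of singular vectors, and identify $(a,b)$ with $(-a,-b)$. For a small absolute constant $c_0$, let $\mathcal N$ be the set of pairs
\[
a=\big(\sqrt{1-\|x\|^2},\,x\big),\qquad b=\big(\sqrt{1-\|y\|^2},\,y\big),\qquad z=(x,y),\quad\|z\|\le c_0 .
\]
By \eqref{eq:evid} and \eqref{eq:near}, both $\Pi(\cdot|\Z,\delta_\star)$ and $\Pi_\star$ give mass at least $1-e^{-s\ell}$ to parameters with
\[
\log L_\theta\ge\log L_{\theta_\star}-Cs\ell\qquad\text{and}\qquad r=\lambda+o_P(\lambda).
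\]
Since $r\le\hat\lambda_1a_1b_1+\hat\lambda_2$, such parameters have their direction in $\mathcal N$.

They also have $\sigma\in\mathcal W=[\sigma_\star/2,2\sigma_\star]$. To see this, note that $r_\star-\Psi'(\sigma_\star)=O_P(n^{-1/2})$ by \eqref{eq:psi}. At $\sigma_\star$, the concave function $\sigma\mapsto\sigma r-\Psi(\sigma)$ thus has value $\log L_{\theta_\star}+o_P(n\lambda^2)$ and slope $o_P(\lambda)$. By \eqref{eq:psi}, it is below $\log L_{\theta_\star}-cn\lambda^2$ outside $\mathcal W$.

\paragraph{Step 4: dependence on the scale.} On $\mathcal N$ we have
\[
r(z)=\hat\lambda_1\sqrt{1-\|x\|^2}\sqrt{1-\|y\|^2}+x^\T My,\qquad\|M\|_{\mathsf{op}}=\hat\lambda_2 .
\]
For $c_0$ small, $\nabla^2r\preceq-\hat\lambda_1I/2$ and $\|\nabla r\|\le2\hat\lambda_1\|z\|$. The uniform measure has density proportional to $[(1-\|x\|^2)(1-\|y\|^2)]^{-1/2}$, whose logarithm has a bounded Hessian.

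For $\sigma\in\mathcal W$, let $\nu_\sigma\propto e^{\sigma r}\rmd a\,\rmd b$ on $\mathcal N$. Since $\sigma\lambda\to\infty$, this measure is $c\sigma\lambda$-strongly log-concave in $z$. It is also even in $z$. The Brascamp--Lieb inequality \cite{BL} gives $\mathrm{Var}_{\nu_\sigma}f\le C(\sigma\lambda)^{-1}\E_{\nu_\sigma}\|\nabla f\|^2$. Applying it first to the coordinates and then to $r$,
\[
\E_{\nu_\sigma}\|z\|^2\le\frac{Cs}{\sigma\lambda},\qquad\mathrm{Var}_{\nu_\sigma}(r)\le\frac{Cs}{\sigma^2}.
\]
The function $\Phi(\sigma)=\log\int_{\mathcal N}e^{\sigma r}\rmd a\,\rmd b$ therefore satisfies $\Phi''\le Cs/(n\lambda)^2=o(1/n)$ on $\mathcal W$. Consequently
\begin{equation}\label{eq:kl}
\KL(\nu_\sigma\|\nu_{\sigma_\star})\le\frac{Cs\,(\sigma-\sigma_\star)^2}{n^2\lambda^2}.
\end{equation}

\paragraph{Step 5: the posterior of the scale.} Restrict the posterior to $\mathcal N\times\mathcal W$. The density of $\sigma$ is then proportional to $e^{\Phi-\Psi}$ times the prior density, which varies by a bounded factor on $\mathcal W$. By \eqref{eq:psi} and Step 4, $(\Phi-\Psi)''\le-c/n$ on $\mathcal W$.

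In the randomized model, $\E_{\Pi_\star}r$ is the conditional expectation of $r_\star$ given $g$. It is an invariant statistic, so Step 1 and \eqref{eq:psi} give $\E_{\Pi_\star}r-\Psi'(\sigma_\star)=O_P(n^{-1/2})$. By Step 3, $\Phi'(\sigma_\star)=\E_{\nu_{\sigma_\star}}r$ differs from $\E_{\Pi_\star}r$ by at most $2e^{-s\ell}\le2/n$. Thus $(\Phi-\Psi)'(\sigma_\star)=O_P(n^{-1/2})$.

Strong concavity now shows that the restricted posterior mean of $(\sigma-\sigma_\star)^2$ is $O_P(n)$. By \eqref{eq:kl} and Pinsker's inequality, the restricted posterior law of the direction is within $O_P(\sqrt{s/(n\lambda^2)})=o_P(1)$ of $\nu_{\sigma_\star}$ in total variation. By Step 3, removing the restrictions changes both laws by $o_P(1)$. This completes the proof.\qed

\end{document}
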